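# A SHORT PROOF OF THE REPRESENTATIONAL ADVANTAGE OF EXPECTILE TARGETS IN BALANCED LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory compares distributional and classical reinforcement learning (dRL and cRL) in two-layer linear networks. It assumes whitened inputs, balanced weights and gradient flow on a squared loss, with either reward expectiles or mean rewards as targets. We give a short, self-contained proof of its conclusions in the same setting. From equally small, task-aligned weights, dRL learns a two-state task at least as fast as cRL, and stronger modes are learned first. From any balanced start satisfying an explicit rank condition, the task statistics fix the limiting hidden geometry. In the theory's two-phase task, long pretraining makes the cRL transfer time diverge, while the dRL transfer time has a finite limit. The proof rests on one observation: balanced learning is linear growth together with a decay shared by both layers. Dividing by a scalar then gives the required trajectories, and differentiating a determinant gives the endpoint. No matrix Riccati equation or change to polar coordinates is needed.

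## 1 INTRODUCTION

Two states can pay the same average reward and still differ in risk. A learner that predicts only the average has no reason to tell them apart, whereas one that predicts expectiles does (Rowland et al., 2019). What does the second learner gain?

Anonymous (2027), henceforth *the source paper*, answers this question for two-layer linear networks. Its main result is not a numbered theorem. It has three parts, concerning learning speed, hidden geometry and transfer. We state these as Theorems 1–3 and prove all of them.

Existing derivations use a different tool for each part. Speed comes from the logistic equation of Saxe et al. (2014). The endpoint from an unaligned start is taken from work that solves a matrix Riccati equation and computes its limit (Braun et al., 2022; Dominé et al., 2025). For transfer, the source paper derives three coupled nonlinear equations, passes to polar coordinates, and solves for the angle and then the radius.

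Our contributions are (i) two short lemmas that replace these tools (Sec. 2), and (ii) proofs from them of the results on speed (Sec. 3), geometry (Sec. 4) and transfer (Sec. 5). We also (iii) make the source paper's small-weight and long-pretraining approximations precise. The first lemma adapts a classical device for Oja's flow (Wyatt & Elfadel, 1995), and the second is a volume argument. Beyond linear algebra and calculus, the proofs of the theorems use only existence, uniqueness and continuous dependence for smooth differential equations.

## 2 BACKGROUND AND SETUP

### 2.1 Mean and expectile targets

There are $Z$ equiprobable states. Given the state $z$, the input $x\in\mathbb R^{N_x}$ and the reward $r$ are independent. Inputs satisfy $\mathbb E[x]=0$ and $\mathbb E[xx^\top]=I$, and we write $\bar x_z=\mathbb E[x\mid z]$. The reward in state $z$ has mean $\mu_z$ and finite standard deviation $\omega_z$.

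Fix $M$ distinct levels $\tau\in(0,1)$, symmetric about $1/2$ and including it. The vector of reward expectiles at these levels is

$$e_z=\mu_z\mathbf 1+\omega_z\zeta_z,$$

where $\zeta_z$ depends only on the standardized reward distribution. The entry of $e_z$ at $\tau=1/2$ is $\mu_z$, and $\zeta_z\perp\mathbf 1$ if the distribution is symmetric (App. A).

### 2.2 Networks and objectives

The network outputs $Wx+b$, where $W=W_2W_1$, and its hidden representation is $h(x)=W_1x$. The cRL network minimizes squared error against $r$, or equivalently against $y_z=\mu_z$. The dRL network minimizes squared error against $y_z=e_z$. The latter is the source paper's "dRL-MSE" network, for which its exact theory is derived.

By whitening, either loss equals $\frac12\|\Sigma-W\|_F^2+\frac12\|\mathbb E[y_z]-b\|^2$ plus a constant, where

$$\Sigma=\frac1Z\sum_z y_z\bar x_z^\top. \tag{1}$$

The bias therefore relaxes to $\mathbb E[y_z]$ independently of the weights. With time measured in units of the inverse learning rate, the weights obey

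$$\dot W_1=W_2^\top(\Sigma-W),\qquad \dot W_2=(\Sigma-W)W_1^\top. \tag{2}$$

### 2.3 Learning as linear growth with a shared decay

All initializations are *balanced*: $W_1W_1^\top=W_2^\top W_2$. By (2), the two sides have the same derivative, so they stay equal. Call their common value $G$. For balanced weights, (2) reads

$$\dot W_1=W_2^\top\Sigma-GW_1,\qquad \dot W_2=\Sigma W_1^\top-W_2G. \tag{3}$$

Balance also gives $(W_1^\top W_1)^2=W^\top W$. Writing $|A|=(A^\top A)^{1/2}$, we obtain

$$W_1^\top W_1=|W|,\qquad \|W_1\|_F^2=\|W_2\|_F^2=\operatorname{tr}G=\operatorname{tr}|W|. \tag{4}$$

All the nonlinearity in (3) lies in $G$. When the weights have rank one, $G$ acts on them as a scalar and can be divided out.

**Lemma 1 (trajectory).** *Let the weights be balanced, with $W(0)=q\,u_0v_0^\top$ for unit vectors $u_0,v_0$ and $q>0$. Define*

$$\dot f=\Sigma^\top g,\qquad \dot g=\Sigma f,\qquad (f,g)(0)=(v_0,u_0),\qquad D(t)=\frac1q+2\int_0^t\|f\|^2.$$

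*Then, for a constant unit vector $\rho$ and all $t\ge0$,*

$$W_1=\frac{\rho f^\top}{\sqrt D},\qquad W_2=\frac{g\rho^\top}{\sqrt D},\qquad W=\frac{gf^\top}{D}. \tag{5}$$

*Proof.* By (4), $W_1(0)=\sqrt q\,\rho v_0^\top$ for some unit $\rho$. Balance makes $W_2(0)$ vanish on $\rho^\perp$, so (5) holds at $t=0$.

Both $\|f\|^2$ and $\|g\|^2$ have derivative $2g^\top\Sigma f$, so they remain equal. The matrices in (5) are therefore balanced, with $G=\sigma\rho\rho^\top$ and $\sigma=\|f\|^2/D=\dot D/(2D)$. Differentiating their numerators gives $W_2^\top\Sigma$ and $\Sigma W_1^\top$. Differentiating their denominators gives $-\sigma W_1=-GW_1$ and $-\sigma W_2=-W_2G$. They thus solve (3), hence (2), and uniqueness finishes the proof. ∎

At higher rank, a determinant reduces the effect of $G$ to a trace. Let $\Sigma=USV^\top$ be a singular value decomposition (SVD) retaining the $k$ positive singular values, and put

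$$P=W_1V+W_2^\top U.$$

Call the initialization *nondegenerate* if $P(0)$ has rank $k$. The source paper's random initialization has this property almost surely in each of its tasks (App. B).

**Lemma 2 (endpoint).** *From a nondegenerate balanced initialization, the weights remain bounded, $W\to\Sigma$, and $W_1^\top W_1\to|\Sigma|$.*

*Proof.* Let $E=\Sigma-W$. Under gradient flow, $\|E\|_F$ is nonincreasing. By (4), the weights are bounded and exist for all $t\geq0$. Let $\varepsilon=\lim\|E\|_F$.

The trajectory starting from any limit point of the weights has constant loss, so that point is stationary. There, (2) gives $W^\top E=0$ and $EW^\top=0$. Thus $W$ and $E$ have orthogonal column spaces and orthogonal row spaces, and their SVDs together form an SVD of $\Sigma$. Consequently, at every limit point,

$$\operatorname{tr}S-\operatorname{tr}G=\operatorname{tr}|E|\ge\|E\|_F=\varepsilon. \tag{6}$$

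By (3), $\dot P=PS-GP$. Let $\Pi$ be the orthogonal projection onto the column space of $P$. Since $G$ is positive semidefinite,

$$\frac12\frac{d}{dt}\ln\det(P^\top P)=\operatorname{tr}\!\big[(P^\top P)^{-1}P^\top\dot P\big]=\operatorname{tr}S-\operatorname{tr}(G\Pi)\ge\operatorname{tr}S-\operatorname{tr}G. \tag{7}$$

(For $k=0$, the empty determinant is $1$.) The right side is bounded below, so the determinant cannot reach zero in finite time, and (7) holds for all $t$.

If $\varepsilon>0$, then (6) and boundedness force the right side of (7) to exceed $\varepsilon/2$ from some time on. The determinant then diverges, although $P$ is bounded. Hence $\varepsilon=0$, and (4) gives the last claim. ∎

## 3 HOW THE TARGETS SET LEARNING SPEED

A *mode* is a triple $(u,s,v)$, with $u,v$ unit vectors and $s\ge0$, such that $\Sigma v=su$ and $\Sigma^\top u=sv$. Its *strength* is $u^\top Wv$. For $s>0$, its *half-rise time* $t_{1/2}$ is the first time at which the strength is at least $s/2$.

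The source paper's exact learning curves assume an *aligned* initialization,

$$W_1(0)=\sum_i\sqrt{q_i}\,\rho_iv_i^\top,\qquad W_2(0)=\sum_i\sqrt{q_i}\,u_i\rho_i^\top.$$

Here $q_i>0$, the $(u_i,s_i,v_i)$ are modes, and each family $(u_i)$, $(v_i)$, $(\rho_i)$ is orthonormal.

**Theorem 1 (speed).**

*(a) From an aligned initialization, a mode with initial strength $q>0$ has strength*

$$\frac{s\,e^{2st}}{e^{2st}-1+s/q}\quad\text{if }s>0,\qquad\qquad \frac{q}{1+2qt}\quad\text{if }s=0. \tag{8}$$

*For $s\ge2q$, its half-rise time is*

$$t_{1/2}=\frac1{2s}\ln\Big(\frac sq-1\Big). \tag{9}$$

*This time is strictly decreasing in $s$ for $s\ge5q$.*

*(b) With two states, $\Sigma$ has rank at most one, and its largest singular value satisfies*

$$s^{\rm dRL}=\tfrac12\|e_1-e_2\|\,\|\bar x_1\|\ \ge\ \tfrac12|\mu_1-\mu_2|\,\|\bar x_1\|=s^{\rm cRL}.$$

*Hence $t^{\rm dRL}_{1/2}\le t^{\rm cRL}_{1/2}$ from aligned initializations of common strength $0<q\le s^{\rm cRL}/5$. If both reward distributions are symmetric, then*

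$$(s^{\rm dRL})^2=M(s^{\rm cRL})^2+\tfrac14\|\omega_1\zeta_1-\omega_2\zeta_2\|^2\|\bar x_1\|^2.$$

*Proof.* (a) For a single mode, Lemma 1 has $f=e^{st}v$ and $g=e^{st}u$. Thus $D=1/q+(e^{2st}-1)/s$, or $D=1/q+2t$ if $s=0$. The strength is $e^{2st}/D$, which gives (8) and (9). For several modes, add these solutions. Orthogonality removes every cross term in (2), so the sum is again a solution.

The derivative of $\ln(\xi-1)/\xi$ has the sign of $\xi/(\xi-1)-\ln(\xi-1)$. For $\xi=s/q\ge5$, this is at most $5/4-\ln4<0$.

(b) Centering gives $\bar x_2=-\bar x_1$, so

$$\Sigma=\tfrac12(y_1-y_2)\bar x_1^\top. \tag{10}$$

The inequality holds because $\mu_1-\mu_2$ is an entry of $e_1-e_2$. The last identity is Pythagoras' theorem, since $\zeta_1,\zeta_2\perp\mathbf 1$. ∎

For unequal state probabilities, the factor $1/2$ in (10) becomes the probability of state 1, and the comparison is unchanged.

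The source paper compares speeds through the small-$q$ approximation of (9). The condition $q\le s^{\rm cRL}/5$ says how small is enough. Some such condition is necessary: $s=2q$ gives $t_{1/2}=0$, while every larger $s$ gives a positive time.

## 4 HIDDEN GEOMETRY AND THE ORDER OF MOMENTS

Let $\bar X$ have rows $\bar x_z^\top$. Let $\tilde\mu,\tilde\omega\in\mathbb R^Z$ list the reward means and standard deviations, each with its average over states subtracted.

**Theorem 2 (geometry and order).**

*(a) The rank of $\Sigma$ is at most one for cRL. For dRL it is at most $\min(Z-1,N_x,M,d)$, where $d=\dim\operatorname{span}\{\mathbf 1,\zeta_1,\dots,\zeta_Z\}$. Replacing every reward $r$ by $ar+c$, with $a>0$, multiplies $\Sigma$ by $a$.*

*(b) From a nondegenerate balanced initialization,*

$$h(x)^\top h(x')\to x^\top|\Sigma|\,x'.$$

*The eigenvalues of the hidden covariance tend to the positive singular values of $\Sigma$, padded with zeros. With two states,*

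$$\|h(\bar x_1)-h(\bar x_2)\|\to2\sqrt s\,\|\bar x_1\|,$$

*where $s$ is given by Theorem 1(b).*

*(c) Suppose that the rewards belong to one symmetric location-scale family with shape vector $\zeta\ne0$, and that $\tilde\mu$ and $\tilde\omega$ are nonzero and orthogonal. Suppose also that $\bar X\bar X^\top=\kappa^2(ZI-\mathbf 1\mathbf 1^\top)$ for some $\kappa>0$. Then the dRL task has exactly two positive singular values,*

$$s_{\rm mean}=\kappa\sqrt{M/Z}\,\|\tilde\mu\|,\qquad s_{\rm spread}=\kappa\|\zeta\|\,\|\tilde\omega\|/\sqrt Z.$$

*If both modes start aligned with common strength at most $\min(s_{\rm mean},s_{\rm spread})/5$, the one with the larger singular value reaches half-rise first. From any nondegenerate balanced start, the Gram matrix of the hidden state centroids tends to*

$$\kappa^2Z\left(s_{\rm mean}\frac{\tilde\mu\tilde\mu^\top}{\|\tilde\mu\|^2}+s_{\rm spread}\frac{\tilde\omega\tilde\omega^\top}{\|\tilde\omega\|^2}\right). \tag{11}$$

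*Proof.* (a) In (1), the columns lie in the span of the targets. The rows lie in the span of the $\bar x_z^\top$, which sum to zero. The same zero sum removes the shift when $y_z$ becomes $ay_z+c\mathbf 1$.

(b) Apply Lemma 2. The hidden covariance $W_1W_1^\top$ has the same nonzero eigenvalues as $W_1^\top W_1$. With two states, (10) gives $|\Sigma|\bar x_1=s\bar x_1$, and $\bar x_1-\bar x_2=2\bar x_1$.

(c) Since $\mathbf 1^\top\bar X=0$,

$$\Sigma=\tfrac1Z\,\mathbf 1(\bar X^\top\tilde\mu)^\top+\tfrac1Z\,\zeta(\bar X^\top\tilde\omega)^\top.$$

We have $\mathbf 1\perp\zeta$, and $\bar X^\top/(\kappa\sqrt Z)$ is an isometry on vectors whose entries sum to zero. After normalization, the display is therefore an SVD with the stated singular values. Theorem 1(a) gives the order. Part (b) gives the limiting Gram matrix $\bar X|\Sigma|\bar X^\top$, which equals (11). ∎

By (b), cRL merges two states with equal mean rewards. The dRL network keeps them apart whenever their expectiles and their mean inputs differ. By (11), when the two singular values differ, the principal components of the centroids encode mean and spread separately.

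The input condition in (c) holds for the source paper's whitened one-hot inputs. Isotropic noise of variance $\nu$ before whitening gives $\bar X=(1/Z+\nu)^{-1/2}(I-\mathbf 1\mathbf 1^\top/Z)$, so $\kappa^2=1/(1+Z\nu)$. Its Eqs. (46)–(47) are the case $\kappa=1$.

## 5 TRANSFER FOLLOWS FROM THE SAME LINEAR SYSTEM

The transfer task has two states, with $\bar x_1\ne0$ and $M\ge3$. State 2 always pays $1$. During phase one, which lasts for a time $T>0$, state 1 pays $-1$ or $3$ with equal probability. During phase two it pays $3$.

The entries of $e_1-e_2$ are $4\tau-2$ in phase one (App. A) and $2$ in phase two. These two vectors are orthogonal because the levels are symmetric. With $v=\bar x_1/\|\bar x_1\|$, Eq. (10) gives the following matrices $\Sigma$, where $u_1\perp u_2$ are unit vectors and $s_1,s_2>0$.

| | Phase one | Phase two |
|---|---|---|
| cRL | $0$ | $s_c\,v^\top$, with $s_c=\lVert\bar x_1\rVert$ |
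| dRL | $s_1u_1v^\top$ | $s_2u_2v^\top$ |

Below, $t$ is measured from the start of phase two, and half-rise times refer to the phase-two mode.

**Theorem 3 (transfer).**

*(a) For every nonzero balanced cRL initialization,*

$$t^{\rm cRL}_{1/2}\ge\frac{\ln(s_cT)}{2s_c}.$$

*If the network starts phase one balanced at $W=\sigma_0v^\top$, with $0<\sigma_0\le s_c/2$, then*

$$t^{\rm cRL}_{1/2}=\frac1{2s_c}\ln\left[\frac{s_c}{\sigma_0}(1+2\sigma_0T)-1\right]. \tag{12}$$

*(b) Suppose that the dRL network enters phase two balanced, with $W=q\,u_1v^\top$ and $q>0$. Completed pretraining is the case $q=s_1$. Then, for a constant unit vector $\rho$,*

$$W_1=\sqrt{\sigma(t)}\,\rho v^\top,\qquad W_2=\sqrt{\sigma(t)}\,\big[\operatorname{sech}(s_2t)\,u_1+\tanh(s_2t)\,u_2\big]\rho^\top, \tag{13}$$

*where*

$$\sigma(t)=\frac{\cosh^2(s_2t)}{1/q+t+\sinh(2s_2t)/(2s_2)}. \tag{14}$$

*The half-rise time is the unique positive solution of*

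$$\tfrac12\sinh(2s_2t)=s_2t+s_2/q. \tag{15}$$

*(c) From any balanced dRL initialization that is nondegenerate for phase one, $t^{\rm dRL}_{1/2}$ converges as $T\to\infty$ to the solution of (15) with $q=s_1$.*

*Proof.* (a) With one output, $W$ has rank one, so Lemma 1 applies. In phase one, $f$ and $g$ are constant and $D$ increases by $2T$. Writing $\sigma_0$ for the initial norm of $W$, the network keeps its direction and enters phase two with norm $q$, where $1/q=1/\sigma_0+2T$. In the aligned case, substitution into (9) gives (12).

For any direction, restart Lemma 1 in phase two. Then $D\ge2T$ and $\frac{d}{dt}\|f\|^2=2g^\top\Sigma f\le2s_c\|f\|^2$. The mode strength is thus at most $e^{2s_ct}/(2T)$, which gives the lower bound.

(b) In Lemma 1, take

$$f=\cosh(s_2t)\,v,\qquad g=u_1+\sinh(s_2t)\,u_2,\qquad D=\frac1q+t+\frac{\sinh(2s_2t)}{2s_2}.$$

These have the required initial values and satisfy $\dot f=\Sigma^\top g$, $\dot g=\Sigma f$ and $\dot D=2\|f\|^2$. Equation (5) is then exactly (13)–(14).

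The phase-two mode strength is $\sinh(2s_2t)/(2D)$. Its difference from $s_2/2$ has the sign of $\frac12\sinh(2s_2t)-s_2t-s_2/q$. This expression increases strictly from a negative value to infinity, which proves (15).

(c) By Lemma 2, every sequence $T_n\to\infty$ has a subsequence along which the pretrained weights converge to a balanced factorization of $s_1u_1v^\top$. By continuous dependence, the phase-two mode strengths converge uniformly on bounded intervals to the one in (b) with $q=s_1$. That function is strictly below $s_2/2$ before the root of (15) and strictly above it afterwards. The half-rise times therefore converge to this root, which does not depend on the subsequence. ∎

With $q=s_1$, Eqs. (13)–(15) are the source paper's Eqs. (73)–(78): the encoder is only rescaled, while the readout turns through a right angle. Dropping the $-1$ in (12) gives its approximate Eq. (9), with pretraining penalty $\ln(1+2\sigma_0T)/(2s_c)$. The error in doing so is $-\ln(1-q/s_c)/(2s_c)\le\sigma_0/s_c^2$, with $q$ as in the proof of (a).

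## 6 DISCUSSION

The three kinds of learning curve are three solutions of the linear system in Lemma 1. Exponentials give sigmoidal learning, constants give the collapse of the cRL representation, and hyperbolic functions give dRL transfer. The endpoint needs no explicit trajectory, since any persistent error would make a bounded volume grow without limit.

**Relation to prior work.** The model, the conclusions about dRL and cRL, and the elementary expectile and covariance calculations are due to Anonymous (2027). The curve (8) and the decoupling of aligned modes are due to Saxe et al. (2014). Conservation of balance is standard (Arora et al., 2018; Du et al., 2018). Our simplification concerns the dynamics, for which there are two established exact routes.

The first separates direction from magnitude. The source paper does this in its App. K. Kunin et al. (2024) do so for a single hidden neuron, obtaining a Riccati equation for the alignment and a driven Bernoulli equation for the magnitude. Lemma 1 replaces the coordinate change and both nonlinear equations with the integral of $\cosh^2$.

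The second route is the matrix Riccati solution of Fukumizu (1998), developed by Braun et al. (2022) and Dominé et al. (2025). Martin et al. (2026, Proposition 1) give a compact recent statement. To reach Theorems 1–3 this way, one derives and solves an equation for the Gram matrix of the stacked weights, evaluates a block matrix exponential, and takes the limit of an expression involving the inverse of a diverging matrix. The Gram matrix determines the layers only up to a time-dependent rotation, so (13) needs a further argument. Lemmas 1 and 2 avoid these steps by working with the layers directly. The Riccati route yields more, namely whole trajectories from unaligned starts of any rank, but the theorems do not need them.

The mechanism of Lemma 1 is old. Dividing a linear flow by a scalar is how the single-neuron Oja equation is solved (Wyatt & Elfadel, 1995; see also Yan et al., 1994), and the products of the factors in (5) reproduce the rank-one case of Fukumizu's formula. The conclusion of Lemma 2 is also known in closely related forms, and $P(0)$ is the balanced case of the matrix $B$ of Dominé et al. (2025), who follow Braun et al. (2022). We know of no earlier proof of this conclusion by (6)–(7). The calculation in (7) is Jacobi's formula, and its use resembles the average Lyapunov functions of population dynamics (Hofbauer & Sigmund, 1998).

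Other convergence proofs also avoid explicit solutions. Bah et al. (2022) treat deeper networks using the Łojasiewicz inequality and avoidance of strict saddles. Zhang & Peyré (2026) obtain exponential rates from a conserved spectral gap, which vanishes for balanced weights.

**Limitations.** Like the source paper's exact theory, our results concern continuous-time training of linear networks on a squared loss with known expectile targets. We do not treat its local analysis of the asymmetric loss or its simulations of that loss and of ReLU networks. The comparisons of half-rise times in Theorems 1 and 2 require small aligned initial weights. The limiting geometry and the long-pretraining contrast in Theorem 3 do not.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no simulations were run.

## APPENDIX

### A EXPECTILE FACTS

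The $\tau$-expectile of an integrable reward (Newey & Powell, 1987) is the root $e$ of

$$\tau\,\mathbb E(r-e)_+-(1-\tau)\,\mathbb E(e-r)_+=0.$$

The left side decreases continuously and strictly from $+\infty$ to $-\infty$, so the root exists and is unique. Substitution gives

$$e_{1/2}(r)=\mathbb E r,\qquad e_\tau(ar+c)=a\,e_\tau(r)+c\quad(a>0),\qquad e_\tau(-r)=-e_{1-\tau}(r).$$

The second identity gives $e_z=\mu_z\mathbf 1+\omega_z\zeta_z$, where we set $\zeta_z=0$ for a deterministic reward. For a symmetric distribution, the third makes the entries of $\zeta_z$ cancel in pairs, so $\zeta_z\perp\mathbf 1$.

For equally likely rewards $\mu\pm\omega$, the root is $\mu+(2\tau-1)\omega$. Taking $\mu=1$ and $\omega=2$ gives the phase-one difference $4\tau-2$ used in Sec. 5.

### B RANDOM BALANCED INITIALIZATIONS ARE NONDEGENERATE

Let $N_y$ be the output dimension. The source paper draws two Gaussian layers with hidden width at least $\min(N_x,N_y)$ and takes the thin SVD $U_0S_0V_0^\top$ of their product, which has full rank almost surely. It then sets $W_1=R\sqrt{S_0}V_0^\top$ and $W_2=U_0\sqrt{S_0}R^\top$, where $R$ has orthonormal columns.

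We show that this initialization is almost surely nondegenerate whenever $k<\max(N_x,N_y)$. All of that paper's tasks qualify, because they have $k\le Z-1<N_x$.

The case $k=0$ is trivial. By transposition, assume that $N_x\le N_y$. Then $V_0$ is square and orthogonal, and $O=U_0V_0^\top$ is an isometry. We have

$$P(0)=R\sqrt{S_0}\,V_0^\top\,(V+O^\top U).$$

The factor before the bracket is injective. Multiplying the bracket by $V^\top$ shows that it suffices to prove $\det(I+U^\top OV)\ne0$.

For fixed $O$, the function $A\mapsto\det(I+U^\top AOV)$ is analytic on the connected group $SO(N_y)$. Since $k<N_y$, some rotation takes the orthonormal frame $OV$ to $U$, and there the function equals $2^k$. Its zero set therefore has Haar measure zero. Gaussian rotation invariance gives $AO$ the same distribution as $O$ for every $A$, so Fubini's theorem completes the proof. ∎
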